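# When token correlations limit every learner: a phase transition in the acquisition of noisy hierarchical languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a language model exploit context beyond the range at which its training set resolves token correlations? Cagnetta and Wyart conjectured that it cannot. We study this question for the Random Hierarchy Model with token noise, with a large fixed vocabulary, typical production rules and depth tending to infinity. The answer depends on the branching factor $s$ and on the fraction $f$ of tuples that the grammar allows. If $f>1/s$, any positive amount of noise makes the conjectured limitation apply to every learner, whatever its architecture, objective or computing power. With correlations decaying as $t^{-\beta}$, a corpus needs $t^{2\beta-1+o(1)}$ tokens to be distinguishable from one made of independent blocks of length $t$. Recovering the rules up to scale $t$ needs $t^{1+s(\beta-1)+o(1)}$ tokens. Both exponents are attained, the second by a linear-time algorithm when sentences are slightly longer than $t$. If instead $f<1/s$ and the noise is weak, $O(t)$ tokens suffice. The exponent of the sample complexity therefore jumps at $f=1/s$.

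## 1 Introduction

The success of language models has turned an old question, how much grammar can be inferred from examples, into a quantitative one. Cagnetta and Wyart [1] proposed an answer based on correlations. Correlations between tokens decay with distance, so a finite corpus resolves them only up to some range $t^*$. Working with the Random Hierarchy Model (RHM) [2], they argued that a network acquires each level of the grammar when $t^*$ reaches the scale of that level. They conjectured that language models in general are confined to this *effective context window*. The conjecture has since become the basis of a quantitative account of neural scaling laws [3].

The argument for the conjecture concerns one statistic, and a learner is free to compute others. In the noiseless RHM it pays to do so: a learner that decodes the hidden variables and correlates them with each other needs a number of sentences that barely depends on the depth [4]. It is thus unclear whether the effective context window reflects the data or the training method. We show that it can be a property of the data alone, and we determine when an arbitrarily small amount of noise makes it so.

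### 1.1 Our contributions

We consider the RHM in which each token is replaced by a random one with probability $\varepsilon$. The vocabulary is large but fixed, the rules of each level are conditioned on an event of probability close to one, and the scale $t$ tends to infinity. Token correlations then decay as $t^{-\beta+o(1)}$.

- We prove that for $f>1/s$ and every $\varepsilon\in(0,1)$, the information that a block of text carries about its hidden symbol equals, up to constant factors, the sum of squared symbol-token correlations. For $f<1/s$ and small $\varepsilon$, the hidden symbol can be decoded with vanishing error (Theorem 2).
- In the first regime, we prove a form of the conjecture of [1] that holds for all learners. Below a threshold on the training set size, replacing the distant context by unrelated text leaves the law of the trained model asymptotically unchanged. Above the threshold, token pairs already reveal the difference (Theorem 3).
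- We find the exponent of the number of tokens needed to recover the rules up to scale $t$, from sentences slightly longer than $t$. It is $1+s(\beta-1)$ in the first regime and $1$ in the second (Theorem 4). For binary grammars in the first regime, a level becomes learnable at the same exponent at which its correlations become detectable.

### 1.2 Additional related works

Learning guarantees for the noiseless RHM are known for layerwise gradient descent with labels [5] and for latent clustering without labels [4]. Part (c) of Theorem 4 adapts the level-by-level strategy of [4] to noise. Part (a) shows that no algorithm retains depth-independent sample complexity when $f>1/s$. Ambiguity in grammars with varying trees is studied in [6], and the effect of a prescribed finite context on tree-generated text in [7].

Sclocchi, Favero and Wyart [8] analysed denoising in the RHM with known rules. The condition $sf<1$ for the root to survive weak noise is a prediction of their mean-field theory. Theorem 2 proves this criterion in our setting and identifies the rate at which information disappears.

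A link between reconstruction on trees and sample complexity was established in phylogenetics [9, 10] and brought to deep learning in [11]. Janson and Mossel [12] showed that, under sufficiently *strong* leaf noise, reconstruction is governed by the linear theory of Kesten and Stigum [13]. Our analysis of weak information follows their idea of linearising the recursion. The main new step is to show that arbitrarily *weak* noise drives the system all the way into the linear regime.

## 2 Notation and setup

Let $\mathcal V=\{1,\dots,v\}$. We write $e_x$ for the one-hot vector of $x$ and $u$ for the uniform probability vector. The subspace of $\mathbb R^v$ of vectors with zero sum is $\mathcal E$, and $\Pi$ is the orthogonal projection onto it. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms.

### 2.1 Hierarchical generative model

Fix $s\ge2$ and $f\in(0,1)$. Throughout, $v$ exceeds a constant depending only on $s$ and $f$, and $m=fv^{s-1}$ is an integer.

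A *rule set* is a map $g:\mathcal V^s\to\mathcal V\cup\{\perp\}$ with $|g^{-1}(\mu)|=m$ for every $\mu\in\mathcal V$. A tuple $a$ is *legal* if $g(a)\ne\perp$, and then $g(a)$ is its *parent*. A *grammar* is a sequence $g_1,g_2,\dots$ of rule sets.

A sentence of depth $L$ starts from a uniform symbol at level $L$. Each level-$\ell$ symbol $\mu$ is independently expanded into a uniform tuple of $g_\ell^{-1}(\mu)$, down to $d=s^L$ tokens at level $0$. Finally, each token is independently replaced by a uniform one with probability $\varepsilon<1$.

A corpus has $P$ independent sentences, hence $D=Pd$ tokens. The $t=s^\ell$ noisy tokens below a level-$\ell$ node form a *block*. Learners may know $s,v,m,L$ and $\varepsilon$.

### 2.2 Regular rules and the two regimes

For a rule set, let $N_i(\mu,x)$ count the tuples $a\in g^{-1}(\mu)$ with $a_i=x$. Define
$$A_i=\Pi\,(N_i/m)\,\Pi\quad\text{as an operator on }\mathcal E,\qquad b_i=(N_i/m)^\top u-u .$$
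If the parent has law $\pi$, its $i$-th child has law
$$u+b_i+A_i^\top(\pi-u).\tag{1}$$

Put $\eta=m^{-2/5}$. A rule set is *regular* if it has the following four properties.

- **(R1)** For all $i$ and $x\neq x'$, there are $(1\pm\eta)m$ legal tuples with $a_i=x$. Of these, $(1\pm\eta)fm$ remain legal when $x$ is replaced by $x'$.
- **(R2)** Let $\sigma_1,\dots,\sigma_s$ be any permutations of $\mathcal V$, moving $n$ symbols in total. At most $nv^{s-3/2}$ legal tuples are sent by $\sigma_1\times\dots\times\sigma_s$ to a different tuple with the same parent.
- **(R3)** Each $A_i$ is invertible and $\|A_i\|\le v^{-1/5}$.
- **(R4)** We have $b_1\ne0$. The first and last children are dependent whenever the law $\pi$ of the parent satisfies $|\pi-u|\le2\eta/\sqrt v$.

Regularity is preserved by renaming the parent symbols, or the symbols at any one position. A uniform rule set is regular with probability tending to one as $v\to\infty$ (Lemma A.1). At fixed $v$ and unbounded depth, however, every degenerate rule set eventually occurs. We therefore draw $g_1,g_2,\dots$ **independently and uniformly among regular rule sets**. "Almost every grammar" refers to this law.

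We distinguish two regimes:

- **Opaque:** either $f>1/s$ and $\varepsilon>0$, or $\varepsilon\ge 40s\log(1/f)/\log v$.
- **Transparent:** $f<1/s$ and $\varepsilon\le c_*/v$, for a small constant $c_*=c_*(s,f)>0$.

We write $o(1)$ for limits $\ell\to\infty$ at fixed $v,\varepsilon$, and $o_v(1)$ for limits $v\to\infty$.

## 3 Correlations, noise and hidden variables

**Correlations decay as a power law.** Take any node at level $\ell+1$. Let $\tilde C(t)$ be the root mean square of the entries of $\operatorname{Cov}(e_{y_j},e_{y_k})$, over all tokens $y_j$ below its first child and $y_k$ below its last child. For a uniform level-$\ell$ symbol $\mu$ with block $y=(y_1,\dots,y_t)$, define
$$\Gamma_\ell=\sum_{j=1}^t\|\operatorname{Cov}(e_\mu,e_{y_j})\|_F^2,\qquad I_\ell=I(\mu;y).$$
The first quantity sees the tokens one at a time. The second, a mutual information, accounts for every function of the block.

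**Proposition 1.** *There is a deterministic exponent $\beta=\log m/\log s+o_v(1)$ such that, for almost every grammar and every $\varepsilon<1$,*
$$\tilde C(t)=t^{-\beta+o(1)},\qquad \Gamma_\ell=t^{1-\beta+o(1)} .$$
*The first estimate is uniform in the node and in $L>\ell$.*

The value $\log m/\log s$ was obtained in [1] by averaging over grammars. Appendix B proves the almost sure version above. The exponent does not depend on the noise, and its leading term shows no sign of a transition.

**Information has a phase transition.**

**Theorem 2.** *For almost every grammar, either $\inf_\ell I_\ell>0$, or*
$$K^{-1}\Gamma_\ell\le I_\ell\le K\,\Gamma_\ell\qquad\text{for all }\ell,\tag{2}$$
*with $K<\infty$ depending on the grammar and the parameters. In the opaque regime (2) holds. In the transparent regime $I_\ell\to\log v$.*

The threshold has a simple origin. Suppose the reader hesitates between two values of a symbol. The wrong value forms a legal tuple with its siblings with probability about $f$, and the doubt then passes to the parent. A parent has $s$ children, so doubt is multiplied by $sf$ at each level.

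This argument applies only while doubts are rare, and the proof has three stages. First, a truncated entropy grows geometrically until it is a fixed fraction of $\log v$. Second, from that point on, the information contracts at each level. These two stages are in Appendix C. Third, once the information is small, its recursion agrees with that of the correlations up to summable errors (Appendix D).

## 4 Training set size and effective context window

To express that a learner gets nothing from distant context, we compare the corpus with two altered versions.

- In the *spliced* corpus, the last $t$ tokens of each sentence are independent of the rest. This matches the last-token setup of [1].
- In the *shuffled* corpus, all blocks of length $t$ are independent. This matches training on every token.

In both cases each piece keeps its original marginal law.

**Theorem 3.** *Assume the opaque regime and fix $\delta>0$. For almost every grammar, the following hold as $\ell\to\infty$, for arbitrary $L>\ell$.*

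*(a) The total variation distance between the true and the spliced corpus tends to $0$ if $P\le t^{2\beta-2-\delta}$, and to $1$ if $P\ge t^{2\beta-2+\delta}$.*

*(b) The distance between the true and the shuffled corpus tends to $0$ if $D\le t^{2\beta-1-\delta}$, and to $1$ if $D\ge t^{2\beta-1+\delta}$.*

*Above each threshold, the corpora are distinguished by a linear function of the empirical one-token and two-token frequencies, with grammar-dependent coefficients.*

The proof is in Appendix E.

**The window binds every learner.** Below threshold, the two corpora can be coupled so that they coincide with probability $1-o(1)$. Any training procedure then returns the same model on both. In this sense the conjecture of [1] holds, with
$$t^*(P)=P^{1/(2\beta-2)+o(1)},\qquad t^*(D)=D^{1/(2\beta-1)+o(1)}.$$

**Comparison with the single-pair estimate.** The estimate $P\sim t^{2\beta}$ of [1] is the cost of resolving the correlation of one pair of positions. There are $t^2$ pairs between two sibling blocks, and pooling them saves a factor $t^2$. Theorem 3 shows that no other statistic improves the exponent further.

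## 5 Self-supervised learning of the production rules

An algorithm *recovers $\ell$ levels* if it outputs $g_1,\dots,g_\ell$ up to renaming the hidden symbols.

**Theorem 4.** *Fix $\delta>0$. Probabilities are over the grammar and the corpus.*

*(a) In the opaque regime, let $L\ge\ell$ and $D\le t^{1+s(\beta-1)-\delta}$. Then every algorithm recovers $\ell$ levels with probability at most $e^{-v^s}+o(1)$. This remains true if it is given all rule sets except $g_\ell$, and all level-$\ell$ symbols of the corpus.*

*(b) In the opaque regime, let $L\ge\ell+\lceil\sqrt\ell\rceil$ and $D\ge t^{1+s(\beta-1)+\delta}$. Then an algorithm recovers $\ell$ levels with probability $1-o(1)$.*

*(c) In the transparent regime, let $L>\ell$. Then an algorithm recovers $\ell$ levels with probability at least $1-Ct/D$, where $C=C(s,f,v)$.*

*At fixed $s,f,v$, both algorithms use $O(D)$ arithmetic operations.*

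The proof is in Appendix F.

**Origin of the exponent.** In the opaque regime, each symbol at scale $t$ is seen with signal-to-noise ratio $t^{1-\beta}$. Many rule sets agree on all statistics that involve the parent and fewer than $s$ children. Telling them apart requires all $s$ children at once, which costs $t^{s(\beta-1)}$ blocks of $t$ tokens each.

**Detection and acquisition.** For $s=2$, the exponents in Theorems 3(b) and 4(a,b) both equal $2\beta-1$. This is the link between measurable correlations and learnable structure proposed in [1]. For $s\ge3$ there is a polynomially wide range of corpus sizes in which structure at scale $t$ is detectable but its rules cannot be identified.

## 6 Conclusions

For dense hierarchical grammars with any amount of noise, the decay of token correlations fixes the exponents of two information-theoretic limits: the range of dependencies a corpus can reveal, and the depth of the rules it can determine. For sparse grammars with weak noise, the grammar corrects errors, and decoding the hidden variables bypasses both limits. Our lower bounds do not involve the training objective, so they apply equally to predicting tokens and to predicting latent variables.

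The threshold can be read off the noiseless theory. The loss steps estimated in [1] approach their limit as $f^\ell=t^{-\gamma}$, with $\gamma=\log(1/f)/\log s$. The condition $f>1/s$ is therefore $\gamma<1$.

**Limitations.** The tree is fixed and known, the rules are regular, and $v$ must be large. The results are asymptotic in the depth, and we have not optimised the dependence on $v$ or $\varepsilon$. We do not decide which alternative of Theorem 2 holds at $f=1/s$ with weak noise, or for $f<1/s$ with noise between the two regimes. The upper bounds use explicit algorithms, and we do not show that gradient descent attains them. Nor do we derive the exponent of the test loss of trained networks, or claim that natural language is opaque.

## A Statistics of the production rules

In Appendices A and C, the positive constants $c,C$ depend only on $s,f$. Elsewhere they may also depend on $v,\varepsilon$.

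We use two classical facts. First, the expectation of a convex function of a sum sampled without replacement is at most its value for sampling with replacement [14]. In particular, the Hoeffding and Bernstein inequalities apply without replacement. Second, a sum of $n\geq1$ independent fair bits with nonzero real coefficients takes any given value with probability at most $\min(1/2,n^{-1/2})$ [15].

We generate a uniform rule set by drawing the classes $g^{-1}(1),g^{-1}(2),\dots$ in turn from the *pool* of unassigned tuples.

**Marginals.** Under (R1), $|b_i(x)|\le\eta/v$ for all $x$. Assume also (R3) and $|\pi-u|\le2\eta/\sqrt v$. By (1), the law $\pi'$ of any child satisfies
$$|\pi'-u|\le2\eta/\sqrt v,\qquad \min_x\pi'(x)\ge \frac{1-\eta}{v}-2\eta v^{-7/10}\ge\frac1{2v}.\tag{3}$$
By induction from the root, every node of a regular grammar has a law within $2\eta/\sqrt v$ of $u$, with all entries at least $1/(2v)$.

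### A.1 Regularity is typical

**Lemma A.1.** *A uniform rule set is regular with probability $1-o_v(1)$.*

**Proof of (R1).** The number $n_x$ of legal tuples with $a_i=x$ is hypergeometric with mean $m$. Given these tuples, the second count is hypergeometric with $n_x$ draws and mean $n_x(vm-n_x)/(v^s-v^{s-1})$. By Hoeffding's inequality, relative deviations of $\eta/3$ have probability at most $Ce^{-cm^{1/5}}$. A union bound concludes.

**Proof of (R2).** Fix $\sigma=\sigma_1\times\dots\times\sigma_s$ with $n\geq1$. It moves at most $nv^{s-1}$ tuples, and each pair $(a,\sigma a)$ meets at most two others. A violation therefore gives $j=\lceil nv^{s-3/2}/3\rceil$ disjoint pairs, each with a common parent.

Revealing values one at a time, $j$ given disjoint pairs have this property with probability at most $(m/(v^s-2j))^j\le(2/v)^j$. There are at most $(3e\sqrt v)^j$ choices of pairs. So $\sigma$ violates (R2) with probability at most $(6e/\sqrt v)^j\le e^{-n\sqrt v/3}$. Summing over the at most $(sv^2)^n$ choices of $\sigma$, and then over $n$, gives $o_v(1)$.

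**Proof of the norm bound in (R3).** Let $r_\mu=N_i(\mu,\cdot)/m-u$, an average of $m$ centred one-hot vectors. Comparison with independent sampling gives $\mathbb E|r_\mu|^2\le1/m$ and $\mathbb E|r_\mu|^4\le C/m^2$. (Apply the comparison to $\langle r_\mu,\phi\rangle$ and average over a standard Gaussian $\phi$.)

Given class $\mu$, the product $\langle r_\mu,r_\nu\rangle$ for $\nu\ne\mu$ is an average of $m$ draws of $r_\mu(a_i)$ from the other $v^s-m$ tuples. One draw has mean $-m|r_\mu|^2/(v^s-m)$ and second moment at most $2|r_\mu|^2/v$. Thus $\mathbb E\langle r_\mu,r_\nu\rangle^2\le C/(vm^2)$, and
$$\mathbb E\|A_i\|^4\le\sum_{\mu,\nu}\mathbb E\langle r_\mu,r_\nu\rangle^2\le Cv/m^2\le C/v .$$
Markov's inequality gives the bound.

**Proof of invertibility in (R3).** Since $\det A_i=m^{-v}\det N_i$, we show that $N_i$ is invertible. We follow Komlós's strategy, as presented in [16].

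Put $c_0=(1-f)/2$. Call a pool *rich* if each symbol occupies position $i$ in at least $c_0v^{s-1}$ of its tuples. Under (R1) all pools are rich, so it suffices to bound bad events on which the pools involved are rich.

Draw a class from a rich pool as follows. Let $q=\lfloor\min(f,c_0)v/8\rfloor$. Draw $q$ pairs of tuples and then $m-q$ further tuples, all distinct. Keep one tuple of each pair by a fair coin. The new row of $N_i$ is
$$R=R_0+\sum_{j\le q}\xi_j\,(e_{x_j}-e_{x'_j}),$$
where the $\xi_j$ are fair bits independent of everything else. While the pairs are drawn, each symbol has conditional probability at least $c_0/(2v)$. This has two consequences.

*(i) For a subspace $\mathcal U$ of dimension at most $v/4$, $\mathbb P(R\in\mathcal U)\le e^{-cv}$.* Given $x'_j$, at least $v/2$ values of $x_j$ put $e_{x_j}-e_{x'_j}$ outside the span of $\mathcal U$ and the earlier differences. Except with exponentially small probability, at least $c'v$ differences are therefore independent modulo $\mathcal U$. Given the other bits, at most one setting of their bits puts $R$ in $\mathcal U$.

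*(ii) Suppose that $\phi\in\mathbb R^v$ has at least $k\ge1$ entries different from any given number. Then $\langle R,\phi\rangle$ takes any value with probability at most $\min(1-c,C/\sqrt k)$.* Indeed, the number of $j$ with $\phi(x_j)\ne\phi(x'_j)$ dominates $\mathrm{Bin}(q,kc_0/(2v))$, and [15] applies.

By (i), exchangeability and a union bound, there is $c_1>0$ such that all sets of at most $c_1v$ rows are independent with probability $1-o_v(1)$. On this event, singularity forces at least $c_1v$ rows to lie each in the span of the others. By exchangeability,
$$\mathbb P(\det N_i=0)\le o_v(1)+c_1^{-1}\,\mathbb P(\langle R_v,\phi\rangle=0),$$
where $R_v$ is the last row and $\phi\neq0$ is a normal vector determined by the first $v-1$ rows.

Rows sum to $m$, so $\phi$ is not constant. Fix $k$. If $\phi$ were constant outside some $k$ coordinates, the restrictions of the first $v-1$ rows to those coordinates would lie in a proper affine subspace of $\mathbb R^k$. By (ii), each new row increases a deficient affine dimension with probability at least $c$. This event thus has probability at most $o_v(1)+v^k\,\mathbb P(\mathrm{Bin}(v-2,c)<k)=o_v(1)$. Applying (ii) to $R_v$ gives $\mathbb P(\det N_i=0)\le o_v(1)+C/\sqrt k$, and $k$ is arbitrary.

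**Proof of (R4).** The count $n_x$ has diverging variance, so it equals $m$ with probability $o_v(1)$. Hence $b_1\neq0$ with high probability. For $s=2$, dependence follows from (3), since some pair is illegal.

For $s\ge3$ and $x,x'\in\{1,2\}$, let $n_\mu(x,x')$ count the tuples of class $\mu$ with $(a_1,a_s)=(x,x')$. Up to a factor $vm$, the joint probabilities form the $2\times2$ table $w_\pi=v\sum_\mu\pi(\mu)n_\mu$.

The entries of $w_u$ are multivariate hypergeometric with mean $m/v$. Centred and divided by $\sqrt{(1-f)m/v}$, they converge to independent standard Gaussians. Also, $\mathbb E\sum_\mu(n_\mu-m/v^2)^2\le m/v$ entrywise. By Cauchy–Schwarz, uniformly over the allowed $\pi$, the entries of $(w_\pi-w_u)/\sqrt{m/v}$ are $O(\eta\sqrt v)$ in probability, and $\eta\sqrt v\to0$.

Therefore $(m/v)^{-3/2}\det w_\pi$ is uniformly close to a single variable with a nondegenerate Gaussian limit. With probability $1-o_v(1)$ it is nonzero for all allowed $\pi$, which excludes independence. ∎

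### A.2 Attenuation by one level

**Lemma A.2.** *For a uniform regular rule set, uniformly over fixed unit vectors $\phi\in\mathcal E$,*
$$\mathbb E|A_i\phi|^2\le\frac{1+o_v(1)}m,\qquad \mathbb E\log|A_i\phi|^2\ge-\log m-o_v(1).$$

*Proof.* First take an unconditioned rule set. Let $S_\mu$ be the average of $\phi(a_i)$ over class $\mu$, and $\bar S$ its average over all legal tuples. Then $|A_i\phi|^2=\sum_\mu S_\mu^2-v\bar S^2$ and $\mathbb ES_\mu^2\le1/(vm)$. With Lemma A.1, this gives the first bound.

The legal set and each pool are uniform sets of at least $cv^s$ tuples. By Bernstein's inequality, except with probability $e^{-c\sqrt v}$, on each of them the average of $\phi(a_i)$ has modulus at most $v^{-3/4}m^{-1/2}$, and the average of $\phi(a_i)^2$ is $(1\pm v^{-1/4})/v$.

Given such a pool, $Y_\mu=vmS_\mu^2$ has mean at least $1-o_v(1)$. Its second moment is at most $C(vm)^2\big[(vm)^{-2}+v^{-1}m^{-3}\big]\le C$. Its conditional Laplace transform thus satisfies
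$$\mathbb E e^{-\lambda Y_\mu}\le e^{-\lambda(1-o_v(1))+C\lambda^2}.$$
Multiply over $\mu$ and take $\lambda=v^{-1/4}$. It follows that $|A_i\phi|^2\ge(1-o_v(1))/m$ except with probability $e^{-c\sqrt v}$, also after conditioning on regularity.

On the exceptional event, (R3) gives
$$|A_i\phi|\ge|\det A_i|\ge m^{-v}.\tag{4}$$
Since $e^{-c\sqrt v}\,v\log m\to0$, the second bound follows. ∎

## B Correlations and linear estimators

For an operator $X$ on $\mathcal E$, set $\Phi(X)=\sum_iA_iXA_i^\top$, and write $\Phi_\ell$ for the map of $g_\ell$. Put $G_0=\mathrm{Id}$ and $G_\ell=\Phi_\ell(G_{\ell-1})$. Then $G_\ell=\sum_{j\le t}B_jB_j^\top$, where $B_j$ is the product of the matrices $A_i$ along the path to token $j$.

### B.1 All directions decay at the same rate

The next lemma is an eventual positivity property, of the kind used for random products of positive maps in [17].

**Lemma B.1.** *Fix $X\succeq0$ and apply $k$ independent copies of $\Phi$ in succession. With probability at least $1-Ce^{-ck}$, the result is $\succeq c^k\|X\|\,\mathrm{Id}$. The same holds for the maps $X\mapsto\sum_iA_i^\top XA_i$.*

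*Proof.* If $X$ has range $\mathcal U$, then $\Phi(X)$ has range $\sum_iA_i\mathcal U$. The coordinate permutations of any nonzero subspace span $\mathcal E$, and the $A_i$ are invertible. So if $0\ne\mathcal U\ne\mathcal E$, renaming position 2 of a regular rule set can make the new range strictly larger than $A_1\mathcal U$. The same holds for the transposes.

Hence, for each unit $\phi$, some sequence of $v$ regular rule sets sends $\phi\phi^\top$ to a positive definite operator. There are finitely many such sequences and the sphere is compact. Therefore $v$ random maps send $\phi\phi^\top$ above $c\,\mathrm{Id}$ with probability at least $c$, uniformly in $\phi$.

Split the $k$ maps into groups of $v$, and apply this to the top eigenvector at the start of each group. Some group succeeds with probability at least $1-Ce^{-ck}$. By (4), every map multiplies both the largest and the smallest eigenvalue by at least $m^{-2v}$. ∎

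**Proof of Proposition 1.** By positivity, $\|G_\ell\|\le\|G_j\|\,\|\Phi_\ell\cdots\Phi_{j+1}(\mathrm{Id})\|$. Kingman's subadditive ergodic theorem gives a deterministic limit of $\ell^{-1}\log\|G_\ell\|$, almost surely and in mean. It is finite by (4). Define $\beta$ by calling this limit $(1-\beta)\log s$.

For any nonzero $X\succeq0$, the ratio $\operatorname{tr}\Phi(X)/\operatorname{tr}X$ is $s$ times a convex combination of terms $|A_i\phi|^2$. Lemma A.2 and the concavity of the logarithm show that its expected logarithm is $\log(s/m)+o_v(1)$. Thus $\beta=\log m/\log s+o_v(1)$, and in particular $\beta>1$.

Apply Lemma B.1 to $G_{\ell-k}$ with $k=\lceil\sqrt\ell\rceil$. The Borel–Cantelli lemma gives, almost surely,
$$\lambda_{\min}(G_\ell)=t^{1-\beta+o(1)},\qquad\|G_\ell\|=t^{1-\beta+o(1)}.\tag{5}$$

Since $\operatorname{Cov}(e_\mu,e_{y_j})=(1-\varepsilon)B_j/v$, we have $\Gamma_\ell=(1-\varepsilon)^2v^{-2}\operatorname{tr}G_\ell$.

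For a node $\alpha$ at level $\ell+1$, let $\Sigma_\alpha$ be the cross-covariance of the one-hot vectors of its first and last children. By (3), (R4) and compactness, $c\le\|\Sigma_\alpha\|_F\le C$. Finally,
$$v^2t^2\,\tilde C(t)^2=(1-\varepsilon)^4\sum_{j,k}\|B_j^\top\Sigma_\alpha B_k\|_F^2=(1-\varepsilon)^4\operatorname{tr}(G_\ell\Sigma_\alpha G_\ell\Sigma_\alpha^\top),$$
and (5) concludes. ∎

### B.2 Estimating hidden symbols

The following is a matrix-weighted version of the linear estimator of [13].

**Lemma B.2.** *There is an affine function $\hat e_\ell$ of the one-hot tokens of a level-$\ell$ block, determined by $g_1,\dots,g_\ell$ and $\varepsilon$, with $\mathbb E[\hat e_\ell\mid\mu]=e_\mu$. For almost every grammar,*
$$\Lambda_\ell:=\max_{j\le\ell}\max_\mu\mathbb E\big[|\hat e_j|^2\mid\mu\big]\le t^{\beta-1+o(1)}.$$

*Proof.* Set $z_0=(e_y-u)/(1-\varepsilon)$ and
$$z_\ell=\sum_iA_i\big(z^{(i)}_{\ell-1}-G_{\ell-1}b_i\big),$$
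where the superscript indicates the child. By (1) and induction, $\mathbb E[z_\ell\mid\mu]=G_\ell(e_\mu-u)$.

We claim that $\operatorname{Cov}(z_\ell\mid\mu)\preceq\kappa_\ell G_\ell$, with $\kappa_0=(1-\varepsilon)^{-2}$ and $\kappa_\ell=\kappa_{\ell-1}+s\|G_{\ell-1}\|$. Given the tuple $a$ of children, the summands are independent, with total covariance at most $\kappa_{\ell-1}G_\ell$. In a direction $\phi$, the variance of the conditional mean is at most
$$\Big(\sum_i|G_{\ell-1}A_i^\top\phi|\Big)^2\le s\|G_{\ell-1}\|\,\phi^\top G_\ell\phi .$$
This proves the claim, and $\kappa_\ell$ is bounded by (5).

Take $\hat e_\ell=u+G_\ell^{-1}z_\ell$. Its conditional second moment is at most $1+\kappa_\ell\operatorname{tr}G_\ell^{-1}$, and (5) concludes. ∎

**Lemma B.3.** *Take $n$ nodes $\alpha$ of the corpus at the same level, with symbols $\mu_\alpha$. Let $F_\alpha$ be a function of the block below $\alpha$, with $\mathbb E[F_\alpha^2\mid\mu_\alpha]\le V$ and $|\mathbb E[F_\alpha\mid\mu_\alpha]|\le C$. Then the average of the $F_\alpha$ has variance at most $(V+C')/n$.*

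*Proof.* Given the symbols, the $F_\alpha$ are independent, which accounts for $V/n$. It remains to treat the conditional means.

Suppose two nodes have their lowest common ancestor $r$ levels above them. Condition on the children of that ancestor. Each conditional mean then becomes a constant plus a product of $r-1$ matrices $A_i$ applied to a bounded vector. By (R3), their covariance is at most $Cv^{-2r/5}$ in modulus. Each node has at most $s^r$ such partners, and $\sum_rs^rv^{-2r/5}<\infty$. ∎

## C Propagation of noise through the hierarchy

A *channel* $W$ assigns to each $x\in\mathcal V$ a law $W_x$ for an observation $y$. With $x$ uniform, let $Q$ be the law of $y$ and $p=p(\cdot\mid y)$ the posterior. Let $H(W)$ be the conditional entropy and $I(W)=\log v-H(W)$.

A rule set defines the parent channel
$$W'_\mu=\frac1m\sum_{a\in g^{-1}(\mu)}W_{a_1}\otimes\dots\otimes W_{a_s}.$$
Iterating from the token noise $W^{(0)}$ gives channels $W^{(\ell)}$ with $I(W^{(\ell)})=I_\ell$.

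### C.1 Weak noise is amplified

**Lemma C.1.** *In the opaque regime there are $c_2=c_2(s,f)>0$ and $\ell_0=\ell_0(s,f,v,\varepsilon)$ such that $H(W^{(\ell)})\ge c_2\log v$ for every regular grammar and all $\ell\ge\ell_0$.*

*Proof.* Put $k=\lfloor v^{1/(4s)}\rfloor$ and $T=\log k$. Define the truncated entropy
$$U(W)=\mathbb E\log\frac{k}{1+(k-1)p(x\mid y)},$$
where $x$ is the true symbol. Then $0\le U\le H$. The function $p\mapsto p\log\frac k{1+(k-1)p}$ is concave, so revealing extra information cannot increase $U$.

We prove that, for every channel, every regular rule set and every $0\le h\le U(W)$,
$$U(W')\ge\max\Big\{sfh,\ sh-\log\frac1f\Big\}-\Big(o_v(1)+\frac{s^2h}{2fT}\Big)h,\tag{6}$$
where $o_v(1)$ is uniform in all of these.

**Step 1: reduction to short lists.** Draw $k-1$ independent samples from the posterior. Reveal the multiset formed by them and the true symbol. Given $y$, these $k$ symbols are independent and identically distributed, so the new posterior is their empirical law. Its expected entropy is
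$$\mathbb E\log\frac k{1+\mathrm{Bin}(k-1,p(x\mid y))}\ge U(W),$$
by Jensen's inequality. Next, reveal $x$ with a suitable probability, so that the entropy becomes exactly $h$.

Both operations can only lower $U(W')$. We may therefore assume that $H(W)=h$ and that the surprisal $-\log p(x\mid y)$ lies in $[0,T]$.

Now let $a$ be a uniform legal tuple, $\mu=g(a)$, and $y=(y_1,\dots,y_s)$ the observations. Write $p_i=p(\cdot\mid y_i)$ and $\iota_i=-\log p_i(a_i)$. For any tuple $a'$, put $w_{a'}=\prod_ip_i(a'_i)$.

**Step 2: uncertainty about the tuple.** By the chain rule,
$$H(a\mid y)\ge\sum_iH(a_i\mid y_i,a_{-i}),$$
where $a_{-i}$ omits the $i$-th entry. Let $\theta\in[0,1]$ be the fraction of the mass $1-p_i(a_i)$ carried by symbols that form a legal tuple with $a_{-i}$. The surprisal of $a_i$ given $(y_i,a_{-i})$ is
$$\log\big(1+\theta(e^{\iota_i}-1)\big)\ge\theta\,\iota_i .$$
By (R1), $\mathbb E[\theta\mid a_i,y_i]\ge f(1-\eta)/(1+\eta)$ when $\iota_i>0$, and $\mathbb E\iota_i\ge(1-\eta)h$. Hence $H(a\mid y)\ge(1-3\eta)sfh$.

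We also have $H(a)=s\log v+\log f$ and
$$I(a;y)\le\sum_i\mathbb E\,\mathrm{KL}(W_{a_i}\|Q)=s\log v-\sum_i\mathbb E\iota_i .$$
Hence $H(a\mid y)\ge(1-\eta)sh-\log(1/f)$.

**Step 3: little of this uncertainty is between synonyms.** Write $a'\sim a$ for distinct legal tuples with the same parent. Since $w_a\ge k^{-s}$,
$$H(a\mid y,\mu)=\mathbb E\log\Big(1+\sum_{a'\sim a}\frac{w_{a'}}{w_a}\Big)\le\frac{k^s}{vm}\sum_a\sum_{a'\sim a}\prod_iK(a_i,a'_i),$$
where $K(x,x')=\mathbb E[p(x'\mid y)\mid x]=v\,\mathbb E_Q[p(x)p(x')]$.

The matrix $K$ is doubly stochastic. By Birkhoff's theorem, there is a random permutation $\sigma$ with $\mathbb P(\sigma x=x')=K(x,x')$. On average it moves $v\,\mathbb E[1-p(x\mid y)]\le vh$ symbols. Applying (R2) to $s$ independent copies gives
$$H(a\mid y,\mu)\le\frac{k^s}{vm}\,svh\,v^{s-3/2}\le\frac{s\,v^{-1/4}}f\,h .$$
Thus $H(W')=H(a\mid y)-H(a\mid y,\mu)\ge H(a\mid y)-o_v(1)h$.

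**Step 4: the cost of truncation.** The surprisal $\iota'$ of the parent satisfies $\iota'\le\sum_i\iota_i$, because its posterior probability is at least $w_a$. Moreover,
$$U(W')=H(W')-\mathbb E\chi(\iota'),\qquad\chi(z)=\log\frac{k-1+e^z}k .$$
The function $\chi$ is convex and increasing, with $\chi(0)=0$, $\chi(T)\le1$ and $\chi'\le1$. So $\chi(z)\le z/T+(z-T)_+$.

For numbers $\lambda_i\in[0,1]$, Bonferroni's inequality gives $(\sum_i\lambda_i-1)_+\le\sum_{i<j}\lambda_i\lambda_j$. Therefore
$$\chi(\iota')\le\frac1T\Big(\sum_i\iota_i+\sum_{i<j}\iota_i\iota_j\Big).$$
The law of $a$ is at most $1/f$ times the uniform law on $\mathcal V^s$, under which the $\iota_i$ are independent with mean $h$. So $\mathbb E\chi(\iota')\le(sh+s^2h^2/2)/(fT)$. This proves (6).

**Step 5: iteration.** Revealing whether a token was replaced shows that
$$U(W^{(0)})\ge\varepsilon T/2\ge\varepsilon\log v/(10s).$$
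Apply (6) with $h=\min\{U(W),cT\}$, for a small constant $c$. If $sf>1$, it gives $U(W')\ge\lambda h$ for a constant $\lambda>1$. For any $f$, it gives the same conclusion when $h\ge4\log(1/f)$. In the second opaque case, this condition holds initially and is then preserved. In both cases $U$ reaches $cT$ after a number of levels independent of the grammar, and stays above $cT$. ∎

### C.2 Incomplete information is destroyed

**Lemma C.2.** *Let $W$ be a fixed channel with $I(W)\le(1-c_2)\log v$. For a uniform regular rule set, $\mathbb E\,I(W')\le(1-c_2/2)\,I(W)$.*

*Proof.* We begin with the soft-covering computation of [18], for an unconditioned rule set. Let $\mathbb E_0$ denote expectation with $a$ uniform in $\mathcal V^s$ and, independently, $y\sim Q^{\otimes s}$. Put $r_i=vp(a_i\mid y_i)\le v$ and $r=\prod_ir_i$. With $\Psi(r)=r\log r-r+1\geq0$ and $I=I(W)$,
$$\mathbb E_0\Psi(r_i)=I,\qquad\mathbb E_0\Psi(r)=sI .$$

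The density $R_\mu$ of $W'_\mu$ with respect to $Q^{\otimes s}$ is the average of $r$ over class $\mu$. Also, $I(W')$ is at most the average over $\mu$ of $\mathrm{KL}(W'_\mu\|Q^{\otimes s})$. Compare with sampling with replacement, single out one draw in $R_\mu\log R_\mu$, and apply Jensen's inequality to the other $m-1$ draws. This gives
$$\mathbb E\,I(W')\le\mathbb E_0\,r\log\Big(1+\frac{r-1}m\Big)\le\mathbb E_0\psi(r),\qquad\psi(r)=(r-1)\log\Big(1+\frac{r-1}m\Big).$$
The second inequality is again Jensen's, since $\mathbb E_0r=1$.

Fix $\delta=c_2/(12s)$ and consider three ranges.

- If $r\le\sqrt m$, then $\psi(r)\le2(r-1)^2/m$ and $\Psi(r)\ge(r-1)^2/(2\sqrt m)$. Thus $\psi(r)\le3\delta\Psi(r)$.
- If $\sqrt m<r\le v^{s-1+\delta}$, then $\psi(r)\le r\log(1+v^\delta/f)$ and $\Psi(r)\ge r(\tfrac12\log m-1)$. Again $\psi(r)\le3\delta\Psi(r)$.
- If $r>v^{s-1+\delta}$, then each $\lambda_i=\log r_i/\log v$ lies in $(\delta,1]$. Using $\sum_i\lambda_i-(s-1)\le\prod_i\lambda_i$,
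$$\psi(r)\le(1+o_v(1))\,r\log\frac r{v^{s-1}}\le(1+o_v(1))\,\frac{\prod_i\Psi(r_i)}{(\log v)^{s-1}} .$$

The $r_i$ are independent under $\mathbb E_0$, so
$$\mathbb E\,I(W')\le\Big[3s\delta+(1+o_v(1))\Big(\frac I{\log v}\Big)^{s-1}\Big]I\le\Big(1-\frac{3c_2}4+o_v(1)\Big)I .$$
Conditioning on regularity costs a factor $1+o_v(1)$. ∎

The rule set $g_{\ell+1}$ is independent of $W^{(\ell)}$. In the opaque regime, Lemmas C.1 and C.2 therefore show that $\mathbb EI_\ell$ decays geometrically. Hence $I_\ell\to0$ almost surely.

### C.3 Sparse grammars correct errors

We use the Bhattacharyya coefficient, as is standard for recursive codes [19]. Let
$$\mathrm{Bh}(x,x')=\sum_y\sqrt{W_x(y)W_{x'}(y)},\qquad\Delta(W)=\frac1v\sum_{x\ne x'}\mathrm{Bh}(x,x').$$
By subadditivity of the square root, if $\Delta=\Delta(W)\le1$ then
$$\Delta(W')\le\frac1{vm}\sum_{a\ne a'\text{ legal}}\ \prod_i\mathrm{Bh}(a_i,a_i')\le(1+\eta)sf\,\Delta+\frac{2^s}f\Delta^2 .$$
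Here (R1) bounds the pairs that differ in one position. For the other pairs we have dropped the legality constraint.

Initially $\Delta\le2\sqrt{\varepsilon v}+\varepsilon v$. In the transparent regime with $c_*$ small, it follows that $\Delta(W^{(\ell)})\le(1-c)^\ell$ for every regular grammar. For every value of a level-$\ell$ symbol, maximum-likelihood decoding therefore has
$$\text{error probability}\le v(1-c)^\ell.\tag{7}$$
By Fano's inequality, $I_\ell\to\log v$.

## D Weak information and the proof of Theorem 2

By Appendix C, it remains to prove that $\inf_\ell I_\ell=0$ implies (2) for every regular grammar satisfying (5).

Let $\zeta=p-u$, so that $|\zeta|\le1$ and $\mathbb E_Q\zeta=0$. For the channel $W^{(\ell)}$, define
$$X_\ell=\mathbb E_Q\,\zeta\zeta^\top,\qquad M_q(\ell)=\mathbb E_Q|\zeta|^q .$$
We have $M_2(\ell)/2\le I_\ell\le vM_2(\ell)$, so it suffices to compare $M_2(\ell)=\operatorname{tr}X_\ell$ with $\operatorname{tr}G_\ell$.

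**Lower bound.** With $z_\ell$ from Lemma B.2 and $\mu$ uniform,
$$v^{-1}\operatorname{tr}G_\ell=\mathbb E\langle z_\ell,e_\mu-u\rangle=\mathbb E\langle z_\ell,\zeta\rangle,\qquad\mathbb E|z_\ell|^2\le(\kappa_\ell+\|G_\ell\|)\operatorname{tr}G_\ell .$$
By Cauchy–Schwarz, $M_2(\ell)/\operatorname{tr}G_\ell$ is bounded away from zero.

**One-step estimates.** Under $Q^{\otimes s}$, the vectors $\zeta_1,\dots,\zeta_s$ of the children are independent and centred. Let $\rho_1\ge\rho_2$ be their two largest norms. The density of $W'_\mu$ is
$$R_\mu=\frac1m\sum_{a\in g^{-1}(\mu)}\prod_i\big(1+v\zeta_i(a_i)\big).\tag{8}$$
Put $Z=v^{-1}\sum_\mu R_\mu$. The observation of the parent has law $Z\,Q^{\otimes s}$, and its centred posterior $\zeta'$ satisfies $Z\zeta'=\Pi R/v$. Expanding the product gives
$$Z\zeta'=\sum_iA_i\zeta_i+O(\rho_1\rho_2),\qquad Z=1+v\sum_i\langle b_i,\zeta_i\rangle+O(\rho_1\rho_2).$$
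Here $v|\langle b_i,\zeta_i\rangle|=v|\langle b_i,p_i\rangle|\le\eta$.

By (R3), there is a small $\tau=\tau(s,v)>0$ such that $\rho_2\le\tau$ implies $1/2\le Z\le2$ and $|\zeta'|\le\rho_1/(2s)$. Also, $Z\le C$ always, and $\mathbb P(\rho_2>\tau)\le\tau^{-4}\mathbb E\rho_1^2\rho_2^2\le CM_2^2$. Hence, for every $q\ge2$,
$$M_q(\ell+1)\le(2s)^{1-q}M_q(\ell)+C\,M_2(\ell)^2.\tag{9}$$

Next, $Z\zeta'\zeta'^\top=(\sum_iA_i\zeta_i)(\sum_iA_i\zeta_i)^\top+O(\rho_1^3)$. This follows from the expansions when $\rho_1\le\tau$, and from boundedness otherwise. Taking expectations,
$$X_{\ell+1}\preceq\Phi_{\ell+1}(X_\ell)+C\,M_3(\ell)\,\mathrm{Id}.\tag{10}$$

**Upper bound.** Let $\theta_q=\limsup_\ell M_q(\ell)^{1/\ell}$ and $\theta_*=s^{1-\beta}$. If $\inf_\ell I_\ell=0$, then (9) with $q=2$ gives $\theta_2<1$. The lower bound gives $\theta_2\ge\theta_*>0$.

Choose $q\ge4$ with $(2s)^{1-q}\le\theta_2^2$. Then (9) gives $\theta_q\le\theta_2^2$. By Hölder's inequality,
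$$\theta_3\le\theta_2^{1+1/(q-2)}<\theta_2 .$$

By (10) and induction, $X_\ell\preceq K_\ell G_\ell$, where
$$K_\ell=1+C\sum_{j<\ell}\frac{M_3(j)}{\lambda_{\min}(G_{j+1})}.$$
With (5), this gives $\theta_2\le\max(\theta_*,\theta_3)$. Since $\theta_3<\theta_2$, we conclude that $\theta_2=\theta_*>\theta_3$. The series defining $K_\ell$ therefore converges, which proves (2). ∎

In particular, in the opaque regime,
$$M_2(\ell)=t^{1-\beta+o(1)}\quad\text{almost surely.}\tag{11}$$

## E The effective context window: proof of Theorem 3

**Below threshold.** For a node $\alpha$ at level $j+1$, let $J_\alpha$ be the Kullback–Leibler divergence of the joint law of its $s$ child blocks from the product of their marginals. With respect to $Q^{\otimes s}$, these two laws have densities
$$\mathbb E_a\prod_i\big(1+v\zeta_i(a_i)\big)\qquad\text{and}\qquad\prod_i\mathbb E_a\big(1+v\zeta_i(a_i)\big),$$
where $a$ is the tuple of children of $\alpha$.

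The constant and linear terms agree, so the densities differ by $O(\rho_1\rho_2)$. By (3), the second density is at least $2^{-s}$. Bounding the divergence by the $\chi^2$ divergence gives
$$J_\alpha\le C\,M_2(j)^2 .$$

The divergence of a sentence from its shuffled version is the sum of the entropies of its blocks minus its own entropy. This telescopes to the sum of $J_\alpha$ over all nodes above level $\ell$. By (11), the divergence for the whole corpus is at most
$$C\sum_{j\ge\ell}\frac D{s^{j+1}}M_2(j)^2=D\,t^{1-2\beta+o(1)} .$$

For splicing, let $Y_j$ be the level-$j$ block containing the last token, and $S_j$ the collection of its sibling blocks. The divergence per sentence is
$$I(Y_\ell;S_\ell,\dots,S_{L-1})=\sum_{j=\ell}^{L-1}I(Y_\ell;S_j\mid S_\ell,\dots,S_{j-1})\le\sum_{j=\ell}^{L-1}I(Y_j;S_j).$$
Each term is at most the corresponding $J_\alpha$. The total for the corpus is thus at most $P\,t^{2-2\beta+o(1)}$. Pinsker's inequality proves both statements below threshold.

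**Above threshold.** For a node $\alpha$ at level $\ell+1$, let $\pi^{(1)},\pi^{(s)}$ be the laws of its first and last children. Define
$$F_\alpha=\big(\hat e^{(1)}_\ell-\pi^{(1)}\big)^\top\Sigma_\alpha\big(\hat e^{(s)}_\ell-\pi^{(s)}\big).$$
Up to a constant, this is a linear combination of one-token and two-token indicators. In the true corpus its mean is $\|\Sigma_\alpha\|_F^2\ge c$. When the two blocks are independent, its mean is zero. In both cases its second moment is at most $C\Lambda_\ell^2$, even conditionally on the hidden symbols.

For (a), average over the last level-$(\ell+1)$ node of each sentence, which gives $n=P$ terms. For (b), average over all $n=D/(st)$ nodes of that level. The variance is at most $t^{2\beta-2+o(1)}/n$, by Lemma B.3 for the true corpus and by independence for the altered ones. It tends to zero above threshold, and Chebyshev's inequality concludes. ∎

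## F Recovery of the rules: proof of Theorem 4

### F.1 Lower bound in the opaque regime

The *profile* of a rule set records, for each $i$, the number of legal tuples with each value of $(g(a),a_{-i})$. It consists of $s$ tables, each with $v^s$ cells and total $vm\le v^s$. There are thus at most $4^{sv^s}$ profiles. By Lemma A.1, the number of regular rule sets is at least
$$\tfrac12\,(vm)!/(m!)^v\ge\tfrac12\,(v/e)^{vm}.$$

Fix all rule sets except $g_\ell$. Take two candidates for $g_\ell$ with the same profile, and let $R,\tilde R$ be their densities (8) for a given parent. We claim that
$$\big(\sqrt R-\sqrt{\tilde R}\big)^2\le C\prod_{i=1}^s|\zeta_i|^2.\tag{12}$$

Let $S=\{i:|\zeta_i|>1/(2v)\}$. If $S$ contains every index, (12) follows from boundedness. Otherwise, the class average $\Omega$ of $\prod_{i\in S}(1+v\zeta_i(a_i))\geq0$ is the same for both candidates, and $R\ge2^{-s}\Omega$.

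Now expand the factors with $i\notin S$. Every term that omits one of them has the same average for both candidates. Hence
$$|R-\tilde R|\le2\Omega\prod_{i\notin S}v|\zeta_i| .$$
If $\Omega=0$, both densities vanish. If not, the left side of (12) is at most $(R-\tilde R)^2/R\le C\prod_{i\notin S}|\zeta_i|^2$. The factors with $i\in S$ are bounded below, so (12) follows.

The level-$\ell$ symbols have the same law under both candidates. Given these symbols, the $D/t$ blocks are independent. The squared Hellinger distance is subadditive over independent components. By (11) and (12), its value between the two annotated corpora is at most
$$C\,\frac Dt\,M_2(\ell-1)^s\le t^{-\delta+o(1)},$$
uniformly over pairs of candidates with the same profile.

Choose one regular representative of each profile, and generate the corpus from the representative instead of $g_\ell$. By dominated convergence, this changes the success probability by $o(1)$. The output now depends on $g_\ell$ only through its profile. Given the lower levels, an output is correct for at most $v!$ values of $g_\ell$. The success probability is therefore at most
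$$o(1)+\frac{2\,v!\,4^{sv^s}}{(v/e)^{fv^s}}\le o(1)+e^{-v^s}.\qquad∎$$

### F.2 Upper bound in the opaque regime

Correlating a tuple with a further symbol would involve $s+1$ weak signals and miss the optimal exponent. We use instead the dependence of tuple frequencies on position, since position is observed without noise.

Put $k=\lceil\sqrt\ell\rceil$ and fix a level $j\le\ell$. The *type* $\omega\in\{1,\dots,s\}^k$ of a level-$j$ node is the path leading to it from its ancestor at level $j+k$. Let $\pi_\omega$ be the average law of the nodes of type $\omega$. It is obtained by applying (1) along $\omega$ to the average law at level $j+k$. The same recipe defines $\pi_\omega$ for shorter words.

**Lemma F.1.** *With probability at least $1-Ce^{-ck}$ over the grammar, every pair $\mu\ne\nu$ has a type $\omega$ with $|\pi_\omega(\mu)-\pi_\omega(\nu)|\ge c^k$.*

*Proof.* First, for every parent law $\pi$, some regular rule set gives different laws to children 1 and 2. To see this, take any regular rule set and average the law of child 1 over all renamings of the parent. The result is $u+b_1\ne u$, so some renaming makes that law nonuniform. Renaming position 1 then produces at least two different laws for child 1, without affecting child 2.

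By compactness, a random regular rule set separates these two laws by at least $c$ with probability at least $c$, uniformly in $\pi$.

Condition on the rules above level $j+k$. Reveal the others downwards, following first children. With probability at least $1-Ce^{-ck}$, within $k/2$ steps we meet a word $\omega$ for which $\phi=\pi_{\omega1}-\pi_{\omega2}$ has norm at least $c$. Stop at the first such word.

By (1), for every continuation $\omega'$ down to level $j$,
$$\pi_{\omega1\omega'}-\pi_{\omega2\omega'}=B_{\omega'}^\top\phi,$$
where $B_{\omega'}$ is the matrix product along $\omega'$. The remaining rule sets are independent of those revealed. Lemma B.1 gives $\sum_{\omega'}B_{\omega'}^\top\phi\phi^\top B_{\omega'}\succeq c^k\,\mathrm{Id}$ with the required probability. Evaluate this quadratic form at $e_\mu-e_\nu$. There are at most $s^k$ terms, so the claim follows after decreasing $c$. ∎

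**The algorithm.** Suppose levels $1,\dots,j-1$ have been recovered, so that $\hat e_{j-1}$ can be computed. For each tuple $a$ and type $\omega$, average $\prod_i\hat e^{(i)}_{j-1}(a_i)$ over the level-$j$ nodes of type $\omega$. Call the resulting vector, indexed by $\omega$, the *signature* of $a$. Group the signatures into $v+1$ clusters by single linkage in the maximum norm. Declare the cluster closest to zero illegal, and the others to be the classes of $g_j$.

**Correctness.** Consider first the averages formed with the true lower-level rules. By conditional independence of the child blocks, the mean of an entry is $\pi_\omega(g_j(a))/m$ for legal $a$, and zero otherwise. Each type has at least $D/(ts^k)$ nodes. By Lemmas B.2 and B.3, each entry has variance at most
$$C\,\Lambda_\ell^s\,ts^k/D\le t^{-\delta+o(1)}.$$
There are $\ell s^kv^s=t^{o(1)}$ entries over all levels. With probability $1-o(1)$, all of them are within $t^{-\delta/3}$ of their means.

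Tuples in the same class have equal mean signatures. Apply (3), Lemma F.1 and a union bound over $j\le\ell$. With probability $1-o(1)$, the $v+1$ mean signatures at each level are at mutual distances at least $t^{-o(1)}$.

On these events the clustering is exact. Renaming hidden symbols only permutes the coordinates of the estimators. By induction on $j$, the algorithm thus computes the averages just analysed, up to renaming. The recursion for $z_j$ and the averages take a bounded number of operations per node, for a total of $O(D)$. ∎

### F.3 Upper bound in the transparent regime

To recover $g_j$, consider the string of $s^2$ symbols of level $j-1$ below a node of level $j+1$. By (3), each possible string has probability at least $p_0=1/(2vm^{s+1})$.

The set of possible strings determines $g_j$ up to renaming. The legal tuples are those that occur in the first $s$ positions. Two legal tuples have the same parent exactly when they have the same set of continuations. Indeed, by (R1) for $g_{j+1}$ and the inequality $(1+\eta)f<1-\eta$, distinct symbols have distinct sets of legal contexts.

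Suppose the levels below $j$ are known. We estimate the probability of each string, averaged over all $D/s^{j+1}$ nodes of level $j+1$. By (7), there is $j_0=j_0(s,f,v)$ such that, for $j>j_0$, maximum-likelihood decoding recovers a whole string with probability at least $1-p_0/4$.

- For $j>j_0$, use the frequency of the decoded strings. Its bias is at most $p_0/4$.
- For $j\le j_0$, use products of $s^2$ estimators $\hat e_{j-1}$. These are unbiased, and by (4) their second moments are bounded by a constant.

Declare a string possible if its estimate exceeds $p_0/2$. By Lemma B.3 and Chebyshev's inequality, this fails at level $j$ with probability at most $Cs^j/D$. As in Appendix F.2, we may evaluate these events using the true lower-level rules and then induct on $j$. Summing over $j\le\ell$ bounds the failure probability by $Ct/D$.

The likelihoods are computed recursively by (8), so the algorithm again takes $O(D)$ operations. ∎
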